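# A Short Proof That Locally Minimal Ratio-Cuts Are Within a Factor of 2 of the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cut of an undirected graph with nonnegative edge capacities and node weights is locally minimal if moving a set of nodes from one of its sides to the other never lowers its ratio. Freivalds showed, by a computation in Mathematica, that the ratio of such a cut is at most twice the minimum. We prove this by hand, using one application of submodularity and the inequality $p(1-p)\le 1/4$. We also give short proofs of his results linking cuts to a nondifferentiable optimization problem. The result is a self-contained proof that the global minimum of that problem equals the minimum ratio, and that every strict local minimum has at most twice that value.

## 1 Introduction

The ratio-cut problem asks for a cut whose capacity is small relative to the product of the weights of its two sides. It is NP-hard [9], and it underlies many approximation algorithms for partitioning and layout [7]. Since practical methods often proceed by local improvement, it is natural to ask how bad a local optimum can be.

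Freivalds [3] answered this question for moves that transfer an arbitrary set of nodes in one direction across the cut. A cut that no such move improves is within a factor of 2 of the optimum. He also expressed ratio-cut as a continuous problem, and deduced the same bound for its strict local minima. His proof contracts the graph to four nodes and obtains an implication between rational inequalities in ten variables, which is then checked by computer algebra. For the details, and for the correspondence between discrete and continuous local minima, he refers to a manuscript [4] that we have not seen. We know of no other earlier proof of the factor 2.

The tools used here are standard. Comparing a set with its intersection and union with a competitor is known as uncrossing. It shows that a set minimizing a submodular function among its own subsets and supersets is a global minimizer [5, Theorem 7.2]. Feige, Mirrokni and Vondrák [2] use the same comparison to analyze local search for submodular maximization. Decomposing a vector into its level sets is the usual link between cuts and continuous problems [8, 6]. Bresson, Laurent, Uminsky and von Brecht [1] characterize the local minima of the related Cheeger cut relaxation in terms of cuts.

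Our contribution is to observe that a single uncrossing gives Freivalds' bound. Uncrossing never increases the total capacity, but it loses part of the total denominator. The competing cut can be represented by either of its sides, and for one of the two choices the loss is at most half of its denominator. This argument is Theorem 3 in Section 4, and it needs only the definitions of Section 2. Section 3 treats the continuous problem. Theorems 1–3 and Corollary 1 are all statements from [3], and none of our proofs relies on a cited result.

## 2 Problem Formulation

Let $V=\{1,\dots,n\}$ be the node set of an undirected graph with capacities $c_{ij}=c_{ji}\ge0$, where $c_{ij}=0$ for non-edges. The nodes have weights $d_i\ge0$, at least two of them positive. For $S\subseteq V$ write $S'=V\setminus S$ and
$$
d(S)=\sum_{i\in S}d_i,\qquad C(S)=\sum_{i\in S,\ j\in S'}c_{ij},\qquad D(S)=d(S)\,d(S')=\sum_{i\in S,\ j\in S'}d_id_j .
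$$
The *ratio* of the cut $(S,S')$ is $R(S)=C(S)/D(S)$, taken to be $+\infty$ when $D(S)=0$. Note that $R(S)=R(S')$. The minimum ratio is denoted by $R^*$.

We say that $S$ is *nested with* $A$ if $S\subseteq A$ or $S\supseteq A$. These are the sets obtained from $A$ by moving nodes in one direction.

**Definition 1.** *A cut $(A,A')$ is locally minimal if $R(S)\ge R(A)$ for every $S$ nested with $A$.*

Such a cut has $D(A)>0$. Otherwise one side has weight zero, and moving one node of positive weight to that side makes the ratio finite. Local minimality can therefore be written as
$$
C(S)\ge R(A)\,D(S)\qquad\text{for every $S$ nested with $A$.}\tag{1}
$$
This includes the sets with $D(S)=0$, for which it is trivial.

**Definition 2.** *A locally minimal cut $(A,A')$ is strictly locally minimal if (1) is strict for every nested $S$ other than $\emptyset$, $A$ and $V$.*

These are the definitions of [3], with the treatment of zero denominators made explicit.

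## 3 Ratio-Cut as a Continuous Problem

The optimization problem of [3] is to minimize, over $x\in\mathbb R^n$,
$$
F(x)=\sum_{i,j\in V}c_{ij}|x_i-x_j|\quad\text{subject to}\quad H(x)=\sum_{i,j\in V}d_id_j|x_i-x_j|=1,\quad \sum_{i\in V}x_i=0.\tag{2}
$$
A feasible $x$ is a *strict local minimum* if $F(y)>F(x)$ for all feasible $y\ne x$ sufficiently close to $x$. Let $\mathbf 1_S$ be the indicator vector of $S$, and let $\mathbf 1=\mathbf 1_V$.

**Definition 3.** *The characteristic vector of a cut $(A,A')$ with $D(A)>0$ is*
$$
x^A=\frac{1}{2D(A)}\Bigl(\frac{|A|}{n}\mathbf 1-\mathbf 1_A\Bigr).
$$

It is the only feasible vector that takes one value on $A$ and one larger value on $A'$. It satisfies $F(x^A)=R(A)$.

Put $L_t(x)=\{i:x_i\le t\}$. The numbers $t$ for which $L_t(x)$ separates $i$ from $j$ form an interval of length $|x_i-x_j|$. Summing over ordered pairs gives, for every real $r$,
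$$
F(x)-rH(x)=2\int_{-\infty}^{\infty}g_r\bigl(L_t(x)\bigr)\,dt,\qquad\text{where } g_r(S)=C(S)-rD(S).\tag{3}
$$

**Theorem 1.** *The minimum value of (2) is $R^*$.*

*Proof.* For $r=R^*$ the function $g_r$ is nonnegative, so (3) gives $F(x)\ge R^*$ for every feasible $x$. The characteristic vector of an optimal cut attains this value. □

**Theorem 2.** *The strict local minima of (2) are exactly the characteristic vectors of the strictly locally minimal cuts.*

*Proof.* Let $(A,A')$ be strictly locally minimal and let $r=R(A)$. If a feasible $y$ is close to $x^A$, all its coordinates on $A$ are smaller than all those on $A'$. Every level set of $y$ is then nested with $A$, so (1) and (3) give $F(y)\ge r$. Equality requires every level set to be $\emptyset$, $A$ or $V$, which means $y=x^A$. Thus $x^A$ is a strict local minimum.

Conversely, let $x$ be a strict local minimum. Put $r=F(x)$ and $\Phi=F-rH$, so that $\Phi(x)=0$. Given $y$ near $x$, subtract its mean from each coordinate and divide by $H(y)$. This gives a feasible $\hat y$ near $x$ with $\Phi(y)=H(y)(F(\hat y)-r)$. Hence
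$$
\Phi(y)>0\qquad\text{for all $y\notin\operatorname{span}(x,\mathbf 1)$ sufficiently close to $x$.}\tag{4}
$$

Suppose that a set $S$ satisfies $x_i\le x_j$ for all $i\in S$ and $j\in S'$. Lowering the coordinates in $S$ by $\varepsilon>0$ adds $\varepsilon$ to each distance across $(S,S')$ and changes no other distance. Therefore
$$
\Phi(x-\varepsilon\mathbf 1_S)=2\varepsilon\,g_r(S).\tag{5}
$$

Let $A$ be the set of nodes where $x$ is smallest. Since $H(x)=1$, we have $A\ne V$. All distances across $(A,A')$ are positive, so for $S=A$ equation (5) also holds for small negative $\varepsilon$. Its right side cannot be positive for both signs of $\varepsilon$, so (4) forces $\mathbf 1_A\in\operatorname{span}(x,\mathbf 1)$. Thus $x$ takes exactly two values, and feasibility gives $D(A)>0$, $x=x^A$ and $r=R(A)$.

Now (5) applies to every $S$ nested with $A$. If such an $S$ is not $\emptyset$, $A$ or $V$, then $\mathbf 1_S\notin\operatorname{span}(x,\mathbf 1)$, and (4) gives $g_r(S)>0$. So $(A,A')$ is strictly locally minimal. □

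## 4 The Factor of 2

We use the standard uncrossing identity. For symmetric weights $w_{ij}$, the function $W(S)=\sum_{i\in S,\,j\in S'}w_{ij}$ satisfies
$$
W(A\cap B)+W(A\cup B)=W(A)+W(B)-2\sum_{i\in A\setminus B,\ j\in B\setminus A}w_{ij}.\tag{6}
$$
Indeed, a pair with one node in $A\setminus B$ and the other in $B\setminus A$ contributes zero to both sides. On any other pair, the restrictions of $A$ and $B$ are nested, so they equal those of $A\cap B$ and $A\cup B$ in some order. Both $C$ and $D$ have the form $W$.

**Theorem 3.** *Every locally minimal cut $(A,A')$ satisfies $R(A)\le 2R^*$.*

*Proof.* Let $r=R(A)$, let $(B,B')$ be an optimal cut, and put
$$
p=\frac{d(B\setminus A)}{d(B)},\qquad q=\frac{d(A\setminus B)}{d(B')}.
$$
Exchanging $B$ and $B'$ replaces $(p,q)$ by $(1-q,1-p)$. So we may assume $p+q\le1$, and then $pq\le p(1-p)\le 1/4$.

The sets $A\cap B$ and $A\cup B$ are nested with $A$. Using (6) for $C$, then (1), then (6) for $D$, we get
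$$
\begin{aligned}
C(A)+C(B)&\ \ge\ C(A\cap B)+C(A\cup B)\\
&\ \ge\ r\,\bigl(D(A\cap B)+D(A\cup B)\bigr)\\
&\ =\ r\,\bigl(D(A)+D(B)-2pq\,D(B)\bigr).
\end{aligned}
$$
Cancel $C(A)=rD(A)$ and divide by $D(B)$. This leaves $R^*\ge(1-2pq)\,r\ge r/2$. □

**Corollary 1.** *Every strict local minimum $x$ of (2) satisfies $F(x)\le 2R^*$.*

*Proof.* By Theorem 2, $F(x)=R(A)$ for a locally minimal cut $(A,A')$. Apply Theorem 3. □

As noted in [3], the constant in Theorem 3 is best possible. For an example, take a 4-cycle with unit node weights and capacities $c_{12}=c_{34}=1+\delta$ and $c_{23}=c_{14}=2$, where $\delta\ge0$. The set $A=\{1,2\}$ has ratio 1. Every other nontrivial cut nested with it isolates one node and has ratio $1+\delta/3$. The set $\{1,4\}$ has ratio $(1+\delta)/2$. So $\delta=0$ gives equality in Theorem 3, and small $\delta>0$ shows that the constant in Corollary 1 cannot be lowered either.

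Strictness cannot be dropped from Corollary 1. Take three nodes of unit weight and a single edge, with $c_{13}=1$. Every feasible $x$ with $x_1<x_2<x_3$ has $F(x)=1/2$ and is therefore a non-strict local minimum, whereas $R^*=0$.

## 5 Conclusions

Freivalds' factor of 2 follows from one uncrossing with a suitably chosen side of the optimal cut. The proof of Theorem 3 uses only that $C$ is nonnegative, invariant under complementation and submodular. The theorem therefore holds for every such set function $C$, including the cut function of a hypergraph with nonnegative capacities.

The proof gives no efficient way to find a locally minimal cut. A polynomial-time method would approximate uniform sparsest cut within a factor of 2, a task that a recent preprint [10] reports to be NP-hard.

## References

1. X. Bresson, T. Laurent, D. Uminsky, J. H. von Brecht. Convergence and energy landscape for Cheeger cut clustering. Advances in Neural Information Processing Systems 25, pp. 1385–1393, 2012.
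2. U. Feige, V. S. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. SIAM Journal on Computing 40(4), pp. 1133–1153, 2011.
3. K. Freivalds. A nondifferentiable optimization approach to ratio-cut partitioning. Experimental and Efficient Algorithms (WEA 2003), LNCS 2647, Springer, 2003.
4. K. Freivalds. A nondifferentiable optimization approach to ratio-cut partitioning. Manuscript, 2003 (reference 7 of [3]).
5. S. Fujishige. Submodular Functions and Optimization, 2nd edition. Elsevier, 2005.
6. M. Hein, S. Setzer. Beyond spectral clustering – tight relaxations of balanced graph cuts. Advances in Neural Information Processing Systems 24, 2011.
7. T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. Journal of the ACM 46(6), pp. 787–832, 1999.
8. N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. Combinatorica 15(2), pp. 215–245, 1995.
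9. D. W. Matula, F. Shahrokhi. Sparsest cuts and bottlenecks in graphs. Discrete Applied Mathematics 27, pp. 113–123, 1990.
10. OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, September 2026.
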